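# Reconstructing Point Clouds from Principal Marginals: The Exact Resolution of RISWIE

Claude

*Autonomous unpublished manuscript*

## Abstract

The RISWIE distance with PCA embeddings compares point clouds through their sorted principal coordinates. It discards the information of which coordinates belong to the same point. We show that almost every cloud of $n>d$ points in $\mathbb R^d$ is nevertheless determined by these $d$ sorted lists, up to a rigid motion, and we find the precision this requires. For a sample from a regular density, RISWIE controls the Procrustes–Wasserstein distance linearly up to a radius of order $n^{-1/2}(n!)^{-2/d}$. The rescaled radius has a Weibull limit that depends only on the covariance eigenvalues. At that radius a second shape appears, the product of the principal marginals. We also find the limit of larger RISWIE balls of vanishing radius: other shapes enter in order of their total correlation.

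## 1 Introduction

Sorting one-dimensional projections is a cheap way to compare unordered point sets. Heile, He, Tran, Wang and Chand (2025) made this comparison rigid invariant by projecting each set onto its own axes. They proved that the resulting distance, RISWIE, is a pseudometric, and that its PCA version separates Gaussian measures and bounds their Gromov–Wasserstein distance. For point clouds, they argued from the hardness of registration that separation should not be expected in general. We ask what happens for a typical cloud: **how much of it is determined by its principal marginals, and at what precision?**

Projections in prescribed directions have been studied extensively. Along $d$ independent directions, every way of recombining the coordinates fits the data. One more direction determines a typical cloud (Tanguy et al., 2024; Balan et al., 2025), and $O(d\log n\log\log n)$ generic directions determine all clouds (Lester and Sørensen, 2026). Known generically complete rigid invariants include the list of pairwise distances (Boutin and Kemper, 2004) and the principal coordinates with their rows kept intact (Kurlin, 2024). The closest identifiability result is unlabeled PCA (Yao et al., 2021), where a low-rank constraint undoes independent shuffles of the columns. Our matrices have full rank, and only $\binom d2$ orthogonality equations are available, however large $n$ is.

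Permuting columns to reduce their correlations is a standard device in simulation (Iman and Conover, 1982; Owen, 1994; Vořechovský, 2009). Our question leads to the exact optimum of this problem for a random sample in its principal frame. The model for our answer is the Poisson law for random number partitioning of Borgs, Chayes and Pittel (2001), whose factorial moment strategy we follow. Vector versions of partitioning were studied by Costello (2009) and Turner et al. (2020). Here signs are replaced by permutations, the objective is quadratic in the data, and the coordinate frame depends on the sample. We know of no earlier limit law in this setting.

**Contributions.** We prove three results.

1. RISWIE separates almost every cloud from all noncongruent clouds of the same size.
2. The radius within which it certifies closeness has an explicit, universal limit law.
3. Beyond that radius, RISWIE balls converge to sublevel sets of total correlation.

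## 2 Preliminaries

Fix $d\ge2$ and put
$$m=\binom d2,\qquad q=(n!)^{-2/d}.$$
A *cloud* is a matrix $X\in\mathbb R^{n\times d}$, identified with the uniform measure on its rows $x_1,\dots,x_n$. The Procrustes–Wasserstein distance $\mathrm{PW}$ is the minimum of $W_2$ over rigid motions, including reflections.

Let $\mathcal O$ be the set of $n\times d$ matrices with centered, pairwise orthogonal columns. Let $U=(u_1,\dots,u_d)$ be an orthonormal eigenbasis of the covariance $\hat\Sigma$ of $X$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_d$. The *score matrix* of $X$ is
$$Z=(X-\mathbf 1\bar x^\top)U\in\mathcal O.$$
Its columns, viewed as measures on $\mathbb R$, are the *principal marginals*. If $Y$ has score matrix $Z'$, the RISWIE distance with all $d$ PCA axes is
$$D^2(X,Y)=\min_{\sigma\in S_d,\ \epsilon\in\{\pm1\}^d}\ \frac1d\sum_{j=1}^dW_2^2\big(Z_{\cdot j},\,\epsilon_jZ'_{\cdot\sigma(j)}\big).$$
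Our results hold for any convention for choosing eigenvectors of repeated eigenvalues.

## 3 Methodology

### 3.1 Problem Formulation

**Definition 1 (Recoupling).** Let $\mathcal R$ be the group of tuples $\pi=(\pi_1,\dots,\pi_d)\in S_n^d$ with $\pi_1=\mathrm{id}$. The recoupling of a matrix $W$ by $\pi$ is $(W^\pi)_{ij}=W_{\pi_j(i),j}$.

All recouplings of $Z$ have the same coordinate marginals. Their coordinate axes are principal axes only if their columns remain orthogonal.

When the $d$ one-dimensional matchings in $D(X,Y)$ pair the points in the same way, $\mathrm{PW}(X,Y)\le\sqrt d\,D(X,Y)$. We measure how far this inequality persists.

**Definition 2 (Resolution Radius).**
$$\rho(X)=\inf\big\{D(X,Y):\ Y\in\mathbb R^{n\times d},\ \mathrm{PW}(X,Y)>\sqrt d\,D(X,Y)\big\}.$$

There are $(n!)^{d-1}$ recouplings and $m$ orthogonality equations. The scale $q$ balances the two, since $|\mathcal R|\,q^m=1$.

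### 3.2 Theoretical Properties

**Theorem 1 (Generic Identity of Indiscernibles).** *Let $n>d$. For Lebesgue-almost every $X\in\mathbb R^{n\times d}$, we have $\rho(X)>0$. In particular, every $Y\in\mathbb R^{n\times d}$ with $D(X,Y)=0$ is congruent to $X$.*

No genericity is required of $Y$. Some exceptional $X$ must be excluded. For example, two copies of $\{(\pm2,0),(0,\pm1)\}$ have the same principal marginals as $\{(\pm2,\pm1)\}$ together with four copies of the origin.

### 3.3 Statistical Properties

**Assumption 1.** The rows of $X$ are independent samples from a law $\mu$ whose covariance has distinct eigenvalues. The law has a density $f$ of bounded variation with $f(x)\le Ce^{-c|x|^2}$.

The density conditions cover finite mixtures of nondegenerate Gaussians, uniform laws on bounded Lipschitz domains, and bounded shapes observed with Gaussian noise. By rigid invariance, we take $\mu$ centered with covariance $\Sigma=\operatorname{diag}(\lambda_1>\dots>\lambda_d)$. Write $\mu_j$ for its marginals and $\mu^\otimes=\mu_1\otimes\dots\otimes\mu_d$.

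**Theorem 2 (Limit Law of the Resolution Radius).** *Under Assumption 1, for every $t\ge0$,*
$$\lim_{n\to\infty}\mathbb P\Big(\sqrt{dn}\,(n!)^{2/d}\rho(X)>t\Big)=e^{-\kappa t^m},\qquad 
\kappa=\frac1{\Gamma(1+m/2)}\prod_{j<k}\sqrt{\frac{\lambda_j+\lambda_k}{2\lambda_j\lambda_k}}.$$
*With probability tending to one, the infimum defining $\rho(X)$ is attained by a cloud $Y^*$. Moreover, $\mathrm{PW}(Y^*,\mu^\otimes)\to0$ in probability.*

If the principal coordinates of $\mu$ are dependent, then $\mathrm{PW}(\mu,\mu^\otimes)>0$. Indeed, a congruence between these laws would commute with $\Sigma$ and hence only change signs. The transition is then abrupt. Every cloud with $D(X,Y)<\rho(X)$ is superexponentially close to $X$ in $\mathrm{PW}$, while $Y^*$ is at a distance of order one.

To describe larger radii, define for $s\in[0,\infty]$
$$\mathcal K_s=\Big\{\nu:\ \nu\text{ has marginals }\mu_1,\dots,\mu_d,\quad \int x_jx_k\,d\nu=0\ \ (j\ne k),\quad \mathrm{KL}(\nu\,\|\,\mu^\otimes)\le ms\Big\}.$$
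The divergence here is the total correlation of $\nu$, which is the mutual information when $d=2$.

**Theorem 3 (Limit Shape of RISWIE Balls).** *Under Assumption 1, let $r_n\to0$ satisfy $r_n\ge q$ and $\frac1n\log(r_n/q)\to s\in[0,\infty]$. Then*
$$\{Y\in\mathbb R^{n\times d}:D(X,Y)\le r_n\}\ \longrightarrow\ \{\mu\}\cup\mathcal K_s$$
*in probability, in the Hausdorff distance induced by $\mathrm{PW}$.*

At radius $q$, the limit is $\{\mu,\mu^\otimes\}$. Any other uncorrelated coupling $\nu$ of finite total correlation enters at radius
$$(n!)^{-2/d}\exp\Big(\frac nm\,\mathrm{KL}(\nu\,\|\,\mu^\otimes)+o(n)\Big).$$
At every polynomially or exponentially small radius, all uncorrelated couplings have already entered.

## 4 Examples

The table evaluates the scale in Theorem 2; it does not report simulations. The last three rows use the sample sizes of Heile et al.

| $n$ | $d$ | $\log_{10}\big(q/\sqrt{dn}\big)$ |
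|---|---|---|
| 20 | 2 | $-19$ |
| 1000 | 2 | $-2569$ |
| 1000 | 3 | $-1713$ |
| 6890 | 3 | $-15639$ |

For a geometric example, let $\mu$ be uniform on a noncircular elliptical ring. The first different shape that RISWIE confuses with a large sample fills the ring's entire bounding rectangle.

## 5 Discussion

Principal marginals determine a generic cloud, but the dependence between its coordinates is stored about $\frac2d\,n\log_2n$ binary digits deep. At any polynomial precision, RISWIE asymptotically constrains a shape only through its marginals and its vanishing correlations. This is compatible with good clustering performance when the classes have different marginals.

Our results have three limitations. The dimension is fixed. The competing clouds have $n$ equally weighted points; some size restriction is necessary, since the product of the empirical principal marginals is at distance zero. Finally, the proofs give no efficient algorithm for recovering $X$ or finding $Y^*$.

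## A Appendix: Theorems and Proofs

Constants $c,C>0$ may depend on $\mu$ and on parameters that stay fixed as $n\to\infty$. "With high probability" (whp) means with probability tending to one. A quantity is *negligible* if it is $O(e^{-An})$ for every $A$.

Put $\pi_{jk}=\pi_k\pi_j^{-1}$. Let $\Delta(W)\in\mathbb R^m$ list the entries of $W^\top W/n$ above the diagonal, so that
$$\Delta_{jk}(W^\pi)=\frac1n\sum_iW_{ij}W_{\pi_{jk}(i),k}.$$
Under Assumption 1, let $\Omega$ be the event that each $|\hat\lambda_j-\lambda_j|$ is at most a third of the smallest gap among $\lambda_1,\dots,\lambda_d,0$. It holds whp. We choose the signs in $U$ so that its diagonal is nonnegative. Then $U\to I$ and $\|X-Z\|_F/\sqrt n\to0$ in probability.

### A.1 Reduction to Recouplings

Define $\delta(\pi)=\operatorname{dist}_F(Z^\pi,\mathcal O)/\sqrt{dn}$, and let $Y_\pi$ be a nearest point to $Z^\pi$ in the closed set $\mathcal O$.

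**Lemma 1.**

(a) *For every $Y$ there is $\pi\in\mathcal R$ with $\delta(\pi)\le D(X,Y)$ and $\mathrm{PW}(Y,Z^\pi)\le\sqrt d\,D(X,Y)$. Hence $\rho(X)\ge\min_{\pi\ne\mathrm{id}}\delta(\pi)$.*

(b) *On $\Omega$, write $\Delta=\Delta(Z^\pi)$. Then $|\Delta|\le C\delta(\pi)$. If $|\Delta|\le c$, then $D(X,Y_\pi)\le\delta(\pi)$ and*
$$d\,\delta(\pi)^2=(1+O(|\Delta|))\,\|\Delta\|_*^2,\qquad \|\Delta\|_*^2:=\sum_{j<k}\frac{\Delta_{jk}^2}{\hat\lambda_j+\hat\lambda_k}.$$

*Proof.* (a) Each one-dimensional transport is realized by a permutation. Therefore $D(X,Y)=\|Z^\pi-Y'\|_F/\sqrt{dn}$ for some $\pi$ and some $Y'\in\mathcal O$ congruent to $Y$. Relabeling the rows makes $\pi_1=\mathrm{id}$. Both inequalities follow, and $\pi=\mathrm{id}$ gives $\mathrm{PW}(X,Y)\le\sqrt d\,D(X,Y)$.

(b) Let $A=Z^\pi/\sqrt n$ have columns $a_j$. Let $E$, with columns $e_j$, be a smallest matrix with $A+E\in\mathcal O$. Then $\|E\|_F=\sqrt d\,\delta(\pi)\le\|A\|_F$ and
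$$-\Delta_{jk}=\langle a_j,e_k\rangle+\langle a_k,e_j\rangle+\langle e_j,e_k\rangle .$$
This gives $|\Delta|\le C\delta(\pi)$. By Cauchy–Schwarz,
$$\sum_{j<k}\frac{(\langle a_j,e_k\rangle+\langle a_k,e_j\rangle)^2}{\hat\lambda_j+\hat\lambda_k}\le\sum_{j\ne k}\frac{\langle a_j,e_k\rangle^2}{\hat\lambda_j}\le(1+C|\Delta|)\|E\|_F^2 .$$
Thus $\|\Delta\|_*\le(1+C|\Delta|)\|E\|_F+C\|E\|_F^2$.

For the reverse bound, extend $\Delta$ symmetrically and add $-\sum_{j\ne k}\Delta_{jk}a_j/(\hat\lambda_j+\hat\lambda_k)$ to each $a_k$. This perturbation has norm $(1+O(|\Delta|))\|\Delta\|_*$ and leaves inner products of size $O(|\Delta|^2)$. Gram–Schmidt removes these at cost $O(|\Delta|^2)$. The two bounds give the formula.

For small $|\Delta|$, the columns of $Y_\pi$ have strictly decreasing norms. So $Y_\pi$ is its own score matrix up to signs, and $D(X,Y_\pi)\le\delta(\pi)$. ∎

**Proof of Theorem 1.** We may take $X$ standard Gaussian. Its law and its covariance are unchanged under left multiplication by orthogonal matrices fixing $\mathbf 1$. Hence the normalized columns $v_1,\dots,v_d$ of $Z$ form a uniformly distributed orthonormal frame in $\mathbf 1^\perp$.

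Suppose $\pi_k\neq\mathrm{id}$. Since $n\ge3$, the entries of $v_k$ almost surely have distinct absolute values, so $v_k\circ\pi_k\ne\pm v_k$. Thus $v_k\circ\pi_k$ has a nonzero projection onto $\{\mathbf 1,v_k\}^\perp$. Given $v_k$, the vector $v_1$ is uniform on the unit sphere of that space. Therefore $\langle v_1,v_k\circ\pi_k\rangle\ne0$ almost surely, and $\delta(\pi)>0$. Since $\mathcal R$ is finite, Lemma 1(a) completes the proof. ∎

### A.2 Overlapping Recouplings

Put $h=n/\sqrt{\log n}$. Call a tuple $(\pi^1,\dots,\pi^K)$ *separated* if any two entries of the list
$$\mathrm{id},\qquad \pi^l_{jk}\quad(1\le l\le K,\ j\ne k)$$
agree at no more than $h$ points. This is a condition on single members and on pairs of members. The members of a separated tuple are distinct and differ from $\mathrm{id}$.

Only a negligible fraction of tuples fail to be separated. To see this, take a uniform tuple. Unless two entries have the form $\sigma,\sigma^{-1}$, their quotient is uniform, and they agree at more than $h$ points with probability at most $1/\lfloor h\rfloor!$. The entries $\sigma,\sigma^{-1}$ agree at exactly $t$ points with probability at most $I_t/t!\le C^t/\sqrt{t!}$, where $I_t$ counts involutions of $t$ points. Both bounds are negligible because $h\log h/n\to\infty$.

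**Lemma 2.** *Let $G$ be an $n\times d$ standard Gaussian matrix. Let $F_1,\dots,F_r$ be forms of the type $\sum_iG_{ij}G_{\sigma(i),k}$ with $j<k$ and $\sigma\in S_n$. Suppose each contains at least $\sqrt n$ monomials absent from all earlier forms. For large $n$, these forms and the $d$ column sums have a joint density bounded by $C(r,d)$.*

*Proof.* View $G$ as a vector $g$ and write $\sum_s\xi_sF_s=g^\top Ag$ with $A$ symmetric. Then $\|A\|_{\rm op}\le r|\xi|$. Choose $s$ maximizing $3^s|\xi_s|$. Every monomial first appearing in $F_s$ has a coefficient of modulus at least $|\xi_s|/2\ge c|\xi|$. Hence $\|A\|_F^2\ge c\sqrt n|\xi|^2$.

A combination of the column sums with coefficients $\beta$ equals $\langle b,g\rangle$ with $|b|\ge|\beta|$. Put $\Lambda=1+4r^2|\xi|^2$. The joint characteristic function has modulus
$$\det(I+4A^2)^{-1/4}\exp\big(-\tfrac12b^\top(I+4A^2)^{-1}b\big)\le\Lambda^{-c\sqrt n}e^{-|\beta|^2/(2\Lambda)},$$
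where we applied concavity of $\log(1+x)$ to the eigenvalues of $4A^2$. The integral over $(\xi,\beta)$ is bounded, so Fourier inversion proves the claim. ∎

**Lemma 3.** *Fix $a\ge0$ and $K\ge1$. Let $\mathcal T=\{\pi:|\Delta(Z^\pi)|\le e^{an}q\}$ on $\Omega$, and let $\mathcal T=\varnothing$ otherwise. The expected number of nonseparated $K$-tuples of distinct elements of $\mathcal T\setminus\{\mathrm{id}\}$ is negligible.*

*Proof.* **Step 1: a Gaussian model.** Put $\theta=e^{(a+1)n}q$ and $\varepsilon=5n\theta$. Let $V$ consist of the normalized columns of $Z$. For large $n$, the set $\mathcal T$ is contained in
$$\mathcal T(V)=\{\pi:|\langle v_j,v_k\circ\pi_{jk}\rangle|\le\theta\text{ for all }j<k\}.$$
The density $f$ is bounded by a multiple of an isotropic Gaussian density. At the cost of a factor $e^{O(n)}$, we may therefore take $V$ to be a uniform frame in $\mathbf 1^\perp$.

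Generate this frame by applying Gram–Schmidt to $\mathbf 1/\sqrt n$ and the columns $g_j$ of a Gaussian matrix $G$. The triangular coefficients are independent of each other and of $V$. The $m+d$ off-diagonal ones are standard normal. With probability at least $cq^{m+d}$, these are all at most $q$ in modulus and the diagonal ones are at most $2\sqrt n$. On this event the column sums are at most $\varepsilon$ in modulus, and
$$\mathrm{id}\in\mathcal T(V)\subset\mathcal S(G):=\{\pi:|\langle g_j,g_k\circ\pi_{jk}\rangle|\le\varepsilon\text{ for all }j<k\}.$$
Define the finite measure
$$\mathbb Q(\,\cdot\,)=\varepsilon^{-(m+d)}\,\mathbb P\big(\,\cdot\ ,\ \mathrm{id}\in\mathcal S,\ \max_j|\langle\mathbf 1,g_j\rangle|\le\varepsilon\big).$$
Since $\varepsilon/q=e^{O(n)}$, it suffices to prove the lemma for $\mathcal S$ under $\mathbb Q$.

**Step 2: moments.** The following count parallels that for strictly balanced subgraphs (Bollobás, 1981). Given a tuple, set $\pi^0=\mathrm{id}$. Call the edge $jk$, $j<k$, *old at step $l$* if
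$$\pi^l_{jk}(i)\in\{\pi^0_{jk}(i),\dots,\pi^{l-1}_{jk}(i)\}$$
for all but fewer than $\sqrt n$ indices $i$. Otherwise call it *new*. Let $e_l$ count the new edges, and let $b_l$ count the components of the graph of old edges on $\{1,\dots,d\}$. Then
$$e_l\ge m-\binom{d-b_l+1}2=\frac{(b_l-1)(2d-b_l)}2 .$$
Apply Lemma 2 to the $m$ identity forms followed by the new forms. It gives $\mathbb Q(\pi^1,\dots,\pi^K\in\mathcal S)\le C\varepsilon^{\sum_le_l}$.

Given the earlier steps, an old $\pi^l_{jk}$ has at most $(K+1)^nn^{\sqrt n}=e^{O(n)}$ possible values. The old edges and one permutation per component determine $\pi^l$, and $\pi^l_1=\mathrm{id}$. So for a given old graph there are at most $e^{O(n)}(n!)^{b_l-1}$ choices. Step $l$ therefore contributes a factor
$$e^{O(n)}(n!)^{b_l-1}\varepsilon^{e_l}\le e^{O(n)}(n!)^{-(b_l-1)(d-b_l)/d}.\tag{1}$$
In particular, for every fixed $K$,
$$\int|\mathcal S|^K\,d\mathbb Q\le e^{O(n)}.\tag{2}$$

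**Step 3: single recouplings.** Let $B_1$ be the event that some $\pi\in\mathcal S\setminus\{\mathrm{id}\}$ is not separated. We sum over such $\pi$. The terms with $1<b_1<d$ have negligible total by (1). The terms with $b_1=d$ each have mass at most $e^{O(n)}/|\mathcal R|$, and they form a negligible fraction of $\mathcal R$.

There are $e^{O(n)}$ terms with $b_1=1$. Using a spanning tree of old edges, we see that such a $\pi$ moves fewer than $d\sqrt n$ rows. Choose $k$ with $\pi_k\ne\mathrm{id}$. If $\mathrm{id},\pi\in\mathcal S$, then
$$\Big|\sum_iG_{i1}\,(G_{\pi_k(i),k}-G_{ik})\Big|\le2\varepsilon .$$
This event depends only on the moved rows. Given $g_k$, the sum is normal, and its standard deviation exceeds $\sqrt\varepsilon$ except with probability $C\sqrt\varepsilon$. So the event has probability at most $C\sqrt\varepsilon$.

Given the moved rows, the constraints defining $\mathbb Q$ have probability at most $C\varepsilon^{m+d}$, by Lemma 2 on the other rows. Hence $\mathbb Q(\pi\in\mathcal S)\le C\sqrt\varepsilon$. It follows that $\mathbb Q(B_1)$ is negligible.

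**Step 4: pairs.** Let $B_2$ be the event that $\mathcal S$ contains distinct $\pi,\pi'$, each separated, such that the pair is not separated. Pairs with all edges new have negligible total mass, because they form a negligible fraction of $\mathcal R^2$ and each has mass at most $C\varepsilon^{2m}$.

In any other pair, some edge is old at step 2. Then $\pi'_{jk}$ and $\pi_{jk}$ agree at $n-h-\sqrt n$ points or more. Put $\tilde\pi=\pi^{-1}\pi'\ne\mathrm{id}$. The permutation $\tilde\pi_{jk}=\pi_k^{-1}\pi'_{jk}\pi_j$ has that many fixed points, so $\tilde\pi$ is not separated. Since $\mathcal S(G^\pi)=\pi^{-1}\mathcal S(G)$, we obtain $G^\pi\in B_1$.

The map $G\mapsto G^\pi$ preserves the Gaussian law and the column sums. Thus the mass of this case is at most
$$\sum_\pi\mathbb Q(\pi\in\mathcal S,\ G^\pi\in B_1)=\sum_\pi\mathbb Q(\pi^{-1}\in\mathcal S,\ G\in B_1)=\int_{B_1}|\mathcal S|\,d\mathbb Q .$$
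This is negligible by (2), Step 3 and Cauchy–Schwarz.

Finally, the number of tuples in the lemma is at most $|\mathcal S|^K1_{B_1\cup B_2}$. One more application of Cauchy–Schwarz completes the proof. ∎

### A.3 A Local Limit Theorem

Consider $N$ independent samples from $\mu$, with $cn\le N\le n$. Let $(\pi^1,\dots,\pi^K)$ be a separated tuple of recouplings of these rows, with the same threshold $h$. Set
$$T_0=N^{-1/2}\sum_i\big(x_i,\ x_ix_i^\top-\Sigma\big).$$
Let $\varphi_0$ be the centered Gaussian density with the covariance of $T_0$, on the space of pairs of a vector and a symmetric matrix. Let $U=U(T_0)$ be any measurable function with values in $O(d)$, and define
$$\Theta^l_{jk}=N^{-1/2}\Big(\sum_i\langle x_i,u_j\rangle\langle x_{\pi^l_{jk}(i)},u_k\rangle-\operatorname{fix}(\pi^l_{jk})\,u_j^\top\Sigma u_k\Big),\qquad j<k.$$
Here $\operatorname{fix}$ counts fixed points. Let $\psi_U$ be the centered Gaussian density on $\mathbb R^m$ with independent coordinates of variances $(u_j^\top\Sigma u_j)(u_k^\top\Sigma u_k)$. The function $w(t)=(1+|t|)^{-2d^2}$ is integrable on the space containing $T_0$.

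**Lemma 4.** *Fix $K\ge0$. The following hold for large $n$, uniformly over separated tuples and functions $U$.*

(a) *The vector $(T_0,\Theta^1,\dots,\Theta^K)$ has a density $p(t,\theta)\le Cw(t)$, and*
$$\sup_{t,\theta}\Big|p(t,\theta)-\varphi_0(t)\prod_l\psi_{U(t)}(\theta^l)\Big|\to0.$$

(b) *For each $\gamma\in(0,1)$ there is a set $I$ of $O(1)$ rows, depending on the tuple, with the following property. If an event $B$ depends only on the other rows, the law of the vector restricted to $B$ has density at most $n^C\,\mathbb P(B)^{1-\gamma}w(t)$.*

*Proof.* List the permutations $\pi^l_{jk}$, $j<k$, as $\sigma_1,\dots,\sigma_{Km}$. We first study a vector that does not involve $U$:
$$T=(T_0,T_1,\dots,T_{Km}),\qquad T_a=N^{-1/2}\Big(\sum_ix_ix_{\sigma_a(i)}^\top-\operatorname{fix}(\sigma_a)\Sigma\Big).$$

**Step 1: weak limit.** Each summand involves at most two rows, and each row occurs in boundedly many summands. As in Janson (1988), only $O(N)$ tuples of $r$ summands have a nonzero joint cumulant. So the cumulants of $T$ of order $r$ are $O(N^{1-r/2})$.

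Since $\mu$ is centered, a summand $x_ix_{i'}^\top$ with $i\ne i'$ is uncorrelated with every summand that does not use both rows. Separation allows only $O(h)=o(N)$ repeated pairs and fixed points. Hence $T$ has bounded moments of every order and converges weakly to a Gaussian law. In the limit, $T_0$ has density $\varphi_0$, and the entries $(T_a)_{jk}$ are independent of it and of each other, with variances $\lambda_j\lambda_k$. Call the limiting density $\varphi$.

**Step 2: Fourier decay.** For all but $O(h)$ indices $i$, the indices $i,\sigma_a^{\pm1}(i)$ are all distinct. Greedily choose a set $I$ of at least $cN$ such indices whose neighborhoods $\{i,\sigma_a^{\pm1}(i)\}$ are disjoint.

Write a frequency as $\xi=(b,S,A_1,\dots,A_{Km})$, with $S$ symmetric. Given the rows outside $I$, the phase $\langle\xi,\sqrt N\,T\rangle$ equals a constant plus $\sum_{i\in I}P_\xi(x_i;y^i)$. Here $y^i$ lists the neighbors of row $i$, and
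$$P_\xi(x;y)=\langle b,x\rangle+x^\top Sx+\sum_a\big(x^\top A_ay_a+y_a'^\top A_ax\big).$$
The lists $y^i$ are independent. Thus, for any $B$ determined by the rows outside $I$,
$$\big|\mathbb E\,1_Be^{\mathrm i\langle\xi,\sqrt NT\rangle}\big|\le\min\{\mathbb P(B),\chi(\xi)^{|I|}\},\qquad\chi(\xi):=\mathbb E_y\big|\mathbb E_xe^{\mathrm iP_\xi(x;y)}\big|.\tag{3}$$
The same holds for every subset of $I$. We claim that, for some $c_0>0$,
$$\chi(\xi)\le(1+|\xi|^2)^{-c_0}.\tag{4}$$

By Cauchy–Schwarz, $\chi(\xi)^2\le\mathbb Ee^{\mathrm i(P_\xi(x;y)-P_\xi(x';y))}$, where $x'$ is an independent copy of $x$. For $\xi\ne0$, this phase is a nonconstant polynomial in $z=(x,x',y)$, and so it has no atoms. The right side is therefore less than one for $\xi\ne0$. It is at most $1-c|\xi|^2$ near zero, since the variance of the phase is a positive definite form in $\xi$.

For large $\xi$, write the phase as $z^\top Mz+\langle\beta,z\rangle$, with $M$ symmetric and $\|M\|+|\beta|\ge c|\xi|$. The density of $z$ has bounded variation and a finite first moment. Van der Corput's lemma (Stein, 1993, Chapter VIII) states that
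$$\Big|\int e^{\mathrm i(\alpha t^2+\alpha't)}g(t)\,dt\Big|\le C|\alpha|^{-1/2}\,\mathrm{TV}(g)$$
for integrable $g$ of bounded variation. If $\|M\|\ge|\xi|^{1/2}$, apply it along a leading eigenvector of $M$ to get the bound $C|\xi|^{-1/4}$. Otherwise, integration by parts along $\beta$ gives $C(1+\|M\|)/|\beta|\le C|\xi|^{-1/2}$. Together with continuity, these estimates prove (4).

**Step 3: densities.** By (3) and (4), the characteristic function of $T$ is bounded by $(1+|\xi|^2/N)^{-cN}$. For every fixed $A$ and large $N$, this is at most $C_A(1+|\xi|)^{-A}$. So the density $p_T$ is uniformly bounded and uniformly Lipschitz.

If $p_T(z)=u$, then $p_T\ge u/2$ on a ball of radius $cu$ about $z$. The moment bounds therefore imply
$$p_T(z)\le C_A(1+|z|)^{-A}\quad\text{for every }A.\tag{5}$$
Equicontinuity and Step 1 now give $p_T\to\varphi$ uniformly. This holds along every sequence of separated tuples, and hence uniformly over them.

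For (b), shrink $I$ to a large fixed size. The right side of (3) is at most $\mathbb P(B)^{1-\gamma/2}\chi^{\gamma|I|/2}$, which is then integrable. So the restricted density of $T$ is at most $n^C\mathbb P(B)^{1-\gamma/2}$. It also satisfies (5). A weighted geometric mean of the two bounds gives $n^C\mathbb P(B)^{1-\gamma}(1+|z|)^{-A}$ for any fixed $A$.

Finally, for each value of $T_0$, the map $T_a\mapsto U^\top T_aU$ is an isometry, and $\Theta^l_{jk}$ is the $jk$ entry of the corresponding image. Integrating out the other entries proves (a) and (b). ∎

### A.4 The Limit Law

**Proof of Theorem 2.** Apply Lemma 4 with $N=n$ and the principal frame $U$, which is a function of $T_0$. We have
$$\sqrt n\,\Delta_{jk}(Z^{\pi^l})=\Theta^l_{jk}+\frac{\operatorname{fix}(\pi^l_{jk})}{\sqrt n}\,u_j^\top\Sigma u_k-\sqrt n\,\langle\bar x,u_j\rangle\langle\bar x,u_k\rangle.\tag{6}$$
Fix a value of $T_0$. Then $\Omega$ holds for large $n$, and $U\to I$. Also $\bar x=O(n^{-1/2})$ and $u_j^\top\Sigma u_k=u_j^\top(\Sigma-\hat\Sigma)u_k=O(n^{-1/2})$. So the last two terms of (6) tend to zero, uniformly over separated tuples.

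Let $E\subset\mathbb R^m$ be an ellipsoid. Lemma 4(a) and dominated convergence give, uniformly over separated tuples,
$$\mathbb P\big(\Omega,\ \sqrt n\,\Delta(Z^{\pi^l})\in qE\text{ for all }l\le K\big)=(1+o(1))\big(q^m\operatorname{vol}(E)\,\psi_I(0)\big)^K .$$
There are $(1-o(1))q^{-mK}$ separated tuples, and Lemma 3 disposes of the others. By the method of factorial moments,
$$1_\Omega\cdot\#\{\pi\ne\mathrm{id}:\sqrt n\,\Delta(Z^\pi)\in qE\}\ \Rightarrow\ \operatorname{Poisson}\big(\operatorname{vol}(E)\,\psi_I(0)\big).$$
Here $\psi_I(0)=\prod_{j<k}(2\pi\lambda_j\lambda_k)^{-1/2}$. For $E=\{z:\sum z_{jk}^2/(\lambda_j+\lambda_k)\le t^2\}$, the Poisson mean is $\kappa t^m$.

Let $\pi^*$ minimize $\delta$ over $\pi\ne\mathrm{id}$. By Lemma 1(b), the convergence $\hat\lambda\to\lambda$, and continuity in $t$,
$$\mathbb P\big(\sqrt{dn}\,\delta(\pi^*)/q>t\big)\to e^{-\kappa t^m}.\tag{7}$$
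In particular, whp $\delta(\pi^*)\le q$ and $|\Delta(Z^{\pi^*})|\le q$.

We next show that $\rho(X)=\delta(\pi^*)$ whp. Whp, the absolute values of the entries of each normalized column $v_j$ differ pairwise by at least $q^{1/4}$. Indeed, this fails with probability at most $n^Cq^{1/4}$ for a uniform frame, and the Gaussian comparison costs only $e^{O(n)}$.

On these events and $\Omega$, suppose that $\mathrm{PW}(Z,Z^{\pi^*})\le q^{1/2}$. Then $\|Z^{\pi^*}-PZR\|_F\le\sqrt{nq}$ for a row permutation $P$ and some $R\in O(d)$. Comparing covariances shows that $R$ commutes with $\operatorname{diag}(\hat\lambda)$ up to $O(q^{1/2})$. So $R$ is within $O(q^{1/2})$ of a diagonal sign matrix. The separation of absolute values then forces every $\pi^*_j$ to equal the permutation given by $P$. This means $\pi^*=\mathrm{id}$, a contradiction.

Consequently,
$$\mathrm{PW}(X,Y_{\pi^*})\ge q^{1/2}-\sqrt d\,q>\sqrt d\,\delta(\pi^*)\ge\sqrt d\,D(X,Y_{\pi^*}).$$
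Together with Lemma 1(a), this shows that $\rho(X)=\delta(\pi^*)$, attained at $Y^*=Y_{\pi^*}$. The limit law now follows from (7). The convergence of $Y^*$ is proved in Step 1 below. ∎

### A.5 The Limit Shape

We use a finite version of the entropy calculation for random permutations (Trashorras, 2008; Kenyon et al., 2020).

Let $L\ge2$ be a power of two. In a cloud $W$ with $N$ rows, give the entry of rank $r$ in each column the label $\lceil Lr/N\rceil$, breaking ties by index. The *table* $[W]_L$ is the distribution of the rows' labels on $\{1,\dots,L\}^d$. For a coupling $\nu$ of the $\mu_j$, define $[\nu]_L$ using the $L$ quantile intervals of each $\mu_j$.

For a table $p$ with marginals $p_j$, put $\mathrm{TC}(p)=\sum_jH(p_j)-H(p)$, where $H$ is entropy. We use three standard facts.

- Measures whose marginals converge in $W_2$ form a $W_2$-precompact sequence. With lower semicontinuity of relative entropy, this makes $\mathcal K_s$ compact.
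- If clouds converge to a coupling $\nu$ of the atomless laws $\mu_j$, their tables converge to $[\nu]_L$. These tables, over all $L$, determine $\nu$.
- As $L\to\infty$, $\mathrm{TC}([\nu]_L)$ increases to $\mathrm{KL}(\nu\,\|\,\mu^\otimes)$.

Suppose $Np$ is integral and has the correct marginals. The fraction of recouplings of $W$ with table $p$ is a ratio of multinomial coefficients:
$$\binom N{Np}\Big/\prod_j\binom N{Np_j}=\exp\big(-N\,\mathrm{TC}(p)+O(\log N)\big).\tag{8}$$

**Proof of Theorem 3.** Throughout, we use that $W_2(X^\pi,Z^\pi)\le\|X-Z\|_F/\sqrt n\to0$ in probability, uniformly in $\pi$.

**Step 1: no other shapes occur.** First let $s<\infty$, and fix $L$ and $\eta>0$. We claim that whp
$$\pi\ne\mathrm{id},\ \ \delta(\pi)\le r_n\quad\Longrightarrow\quad\mathrm{TC}([X^\pi]_L)\le ms+3\eta.\tag{9}$$
On $\Omega$, the hypothesis gives $|\Delta(Z^\pi)|\le Cr_n$. Lemma 3 excludes nonseparated $\pi$.

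For separated $\pi$, take $I$ from Lemma 4(b). Let $B_\pi$ be the event that $\mathrm{TC}([X^\pi]_L)>ms+2\eta$ after the rows of $X$ in $I$ are reset to zero. Resetting changes $O(1)$ labels, and so changes $\mathrm{TC}$ by $o(1)$. Hence
$$\{\mathrm{TC}([X^\pi]_L)>ms+3\eta\}\subset B_\pi\subset\{\mathrm{TC}([X^\pi]_L)>ms+\eta\}.$$
There are polynomially many tables. By (8), the probability of the last event, averaged over $\pi\in\mathcal R$, is at most $n^Ce^{-n(ms+\eta)}$.

Given $T_0$, equation (6) confines $\Theta$ to a ball of radius $C\sqrt n\,r_n$. By Lemma 4(b) and Jensen's inequality, the expected number of separated violations of (9) on $\Omega$ is at most
$$n^Cr_n^m\sum_\pi\mathbb P(B_\pi)^{1-\gamma}\le n^C(r_n/q)^me^{-n(1-\gamma)(ms+\eta)}.$$
This tends to zero for small $\gamma$, proving (9).

Every subsequence has a further subsequence along which, almost surely, $X\to\mu$ in $W_2$, $\|X-Z\|_F/\sqrt n\to0$, and (9) eventually holds for each $L$ and each rational $\eta>0$. Along it, take any $\pi_n\ne\mathrm{id}$ with $\delta(\pi_n)\le r_n$. The clouds $X^{\pi_n}$ are precompact. Each limit is an uncorrelated coupling of the $\mu_j$, and by (9) it lies in $\mathcal K_s$. For $s=\infty$, the same conclusion holds without (9).

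By Lemma 1(a), each cloud in the ball is within $o(1)$ of $X$ or of such a recoupling. This proves one half of the Hausdorff convergence.

Taking $r_n=q$ and $\pi_n=\pi^*$ shows that $Y^*\to\mu^\otimes$, since $\mathcal K_0=\{\mu^\otimes\}$. This completes Theorem 2. The ball contains $X$ and, whp, $Y^*$, so it also settles the case $s=0$.

**Step 2: many candidates near a prescribed shape.** Let $s>0$. By compactness, it suffices to approximate one fixed $\nu\in\mathcal K_s$. If $s<\infty$, mix $\nu$ with a small amount of $\mu^\otimes$, so that $\mathrm{KL}(\nu\,\|\,\mu^\otimes)<ms$. Fix a small $\eta>0$, and then a large $L$. There is a finite $s'<s$ such that
$$b:=\mathrm{TC}([\nu]_L)+\eta\log2+(d-1)H(\eta,1-\eta)<ms'.$$

Split the rows into a block $J$ of size $N=\eta n+O(1)$ and a main block $M$ whose size is divisible by $L$. Let $\bar x_j(a)$ be the mean of the entries with label $a$ in column $j$ of $X_M$. Put $\epsilon(a)=-1$ for $a\le L/2$ and $\epsilon(a)=1$ otherwise. For $|\theta_{jk}|\le1/m$, consider the table
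$$p_\theta(\mathbf a)=(1-\eta)[\nu]_L(\mathbf a)+\eta L^{-d}\Big(1+\sum_{j<k}\theta_{jk}\,\epsilon(a_j)\epsilon(a_k)\Big).$$
Its marginals are uniform. By convexity of relative entropy, $\mathrm{TC}(p_\theta)\le\mathrm{TC}([\nu]_L)+\eta\log2$. Moreover,
$$\sum_{\mathbf a}p_\theta(\mathbf a)\,\bar x_j(a_j)\bar x_k(a_k)=z_{jk}+\eta\,\theta_{jk}\,\ell_j\ell_k,\qquad\ell_j=\frac1L\sum_a\epsilon(a)\bar x_j(a),\tag{10}$$
where $z_{jk}$ does not depend on $\theta$.

As $n\to\infty$, $\ell_j$ converges to the mean absolute deviation of $\mu_j$ about its median. This limit is positive and independent of $L$. The limit of $z_{jk}$ is $1-\eta$ times the covariance under $\nu$ of the coordinates averaged over their quantile intervals. That covariance tends to zero as $L\to\infty$. So for large $L$, whp we can choose an admissible $\theta$ that makes (10) vanish for all $j<k$.

Round the counts $|M|p_\theta$ down, and complete the marginals with $O(1)$ rows. Let $\alpha$ be a uniform recoupling of $M$ with the resulting table. Up to row order, it is generated by fixing the labels and independently shuffling the entries within each label class of each column.

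Given $X_M$, the shuffled columns are independent. Whp their covariance matrices have operator norm $O(1)$ and their mean vectors have squared norm $O(n)$. Their inner products therefore have variance $O(n)$, and mean $O(1)$ by (10). By Chebyshev's inequality, at least half of these $\alpha$ make all inner products between distinct columns of $X_M^\alpha$ at most $C\sqrt n$ in modulus.

Call $\pi=(\alpha,\tau)$ a *candidate* if $\alpha$ is one of these recouplings and $\tau$ is a separated recoupling of $J$. The set of candidates depends only on $X_M$. By (8), its size is at least
$$(n!)^{d-1}e^{-bn-o(n)}.\tag{11}$$

Every limit of candidate clouds $X^\pi$ has marginals $\mu_j$ and a table within $4\eta$ of $[\nu]_L$ in $\ell^1$. By compactness, such limits approach $\nu$ uniformly as $\eta\to0$ and $L\to\infty$. It remains to find a candidate with $\delta(\pi)\le r_n$.

**Step 3: one candidate is nearly orthogonal.** Let $\mathcal F$ be generated by $X_M$ and the statistic $T_0$ of block $J$. Work on the $\mathcal F$-measurable event that Step 2 succeeds and the statistics $T_0$ of both blocks have norm at most $R$. Its probability tends to one as $n\to\infty$ and then $R\to\infty$. On it, $\bar x$, $\hat\Sigma-\Sigma$ and $U-I$ are $\mathcal F$-measurable and of size $O(n^{-1/2})$.

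Replacing the coordinate axes by $U$ changes the inner products in the main block by $O(\sqrt n)$. So for each candidate, the calculation in (6) gives
$$\frac n{\sqrt N}\,\Delta(Z^\pi)=\Theta(\tau)+\zeta_\pi,$$
where $\Theta(\tau)$ is computed on $J$, and $\zeta_\pi$ is $\mathcal F$-measurable and uniformly bounded.

For fixed $X_M$, the frame $U$ is a function of $T_0$, so Lemma 4(a) applies to block $J$. Divide by the density of $T_0$, which is the case $K=0$ of that lemma. Gaussian densities are bounded below on bounded sets. Thus the events $E_\pi=\{|\Delta(Z^\pi)|\le e^{s'n}q\}$ satisfy, uniformly,
$$\mathbb P(E_\pi\mid\mathcal F)\ge c\,e^{ms'n}q^m,$$
and, whenever $(\tau,\tau')$ is separated,
$$\mathbb P(E_\pi\cap E_{\pi'}\mid\mathcal F)=(1+o(1))\,\mathbb P(E_\pi\mid\mathcal F)\,\mathbb P(E_{\pi'}\mid\mathcal F).$$

Let $\mathcal N$ count the candidates for which $E_\pi$ occurs. By (11) and $b<ms'$, we have $\mathbb E[\mathcal N\mid\mathcal F]\to\infty$.

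If $(\tau,\tau')$ is not separated, neither is $(\pi,\pi')$. By Lemma 3 and Markov's inequality, such pairs with $\pi\ne\pi'$ whp contribute at most $1$ to $\mathbb E[\mathcal N^2\mid\mathcal F]$. Therefore
$$\operatorname{Var}(\mathcal N\mid\mathcal F)\le o(1)\,\mathbb E[\mathcal N\mid\mathcal F]^2+\mathbb E[\mathcal N\mid\mathcal F]+1.$$
Chebyshev's inequality, followed by $R\to\infty$, gives $\mathcal N>0$ whp.

For a successful candidate, Lemma 1(b) gives
$$D(X,Y_\pi)\le\delta(\pi)\le Ce^{s'n}q\le r_n,$$
and $\mathrm{PW}(Y_\pi,X^\pi)\to0$. Hence the ball whp contains a cloud within any prescribed distance of $\nu$. This proves the other half of the Hausdorff convergence. ∎
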